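# Tight Memory Bounds for Deterministic Pareto-Optimal Policies in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that trades off several objectives without randomizing has to remember part of its past. Joshi, Lauffer and Seshia (2026) keep this information in a real preference vector that is updated at every step. Rounding such a vector to accuracy $\epsilon$ leaves a number of memory states polynomial in $1/\epsilon$. We determine how far this number can be reduced. In every finite discounted Multi-Objective Markov Decision Process (MOMDP), with any number of objectives, each deterministic Pareto-optimal value is reached within $\epsilon$ by a deterministic controller with $O(\log^2(1/\epsilon))$ memory states. No bound of order $o(\log^2(1/\epsilon))$ holds for all MOMDPs, and one rational MOMDP with four states and two objectives needs $\Omega(\log^2(1/\epsilon)/\log\log(1/\epsilon))$ memory states. If the controller can read a clock, the optimal order is $\log(1/\epsilon)$. The constants depend on the MOMDP, and we show that they can be exponential in its number of states.

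## 1. Introduction

Deployed controllers are often expected to be deterministic, so that their behavior can be reproduced, and small, so that they can be inspected. With one objective these demands cost nothing, because some deterministic memoryless policy is optimal. With several objectives they conflict. To realize a chosen trade-off, a deterministic agent may have to act differently on two histories that end in the same state.

Joshi et al. (2026) address this with a preference-conditioned Bellman operator. Their policy retains only the latest transition and a preference vector, which it realigns after each step. That vector ranges over a continuum, so the guarantee does not bound the amount of information retained. We ask how many distinct values the memory has to take.

Write $L=\log_2(1/\epsilon)$. We make three **main contributions**:

1. We prove that every MOMDP admits $\epsilon$-accurate deterministic controllers with $O(L^2)$ memory states, or $O(L)$ if a clock is available. The exponents do not depend on the number of objectives, and the transition probabilities may be arbitrary real numbers.
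2. We construct four-state MOMDPs showing that neither order can be lowered. The optimal general guarantee is therefore $2\log_2\log_2(1/\epsilon)+O(1)$ bits without a clock, and half as many with one.
3. We show that the constant must depend on the MOMDP. With two objectives and $3n+3$ states, accuracy $2^{-9n-6}$ can require $2^n$ memory states.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops our main tool, a compression theorem for achievable values. Section 5 turns it into controllers, and Section 6 gives the lower bounds. The appendices contain complete proofs.

## 2. Related Work

Three lines of work bear on our question.

**Tracking a Target Value.** White (1982) gave a set-valued value iteration for non-stationary deterministic policies. Roijers et al. (2021) studied the difficulty of following a selected value vector under stochastic transitions, which Joshi et al. (2026) handle by updating a Chebyshev preference. Mandow et al. (2020) round value vectors to a grid, and McMahan (2024) carries a rounded value demand in the state of a constrained MDP. Such grids have size polynomial in $1/\epsilon$. Our controllers also track a target value, but the rounding errors of different histories are made to cancel. For a fixed MOMDP this reduces the number of targets exponentially.

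**Strategy Complexity.** Randomized memoryless policies suffice for multiple discounted objectives (Chatterjee et al., 2006). Delgrange et al. (2020) study deterministic policies with bounded memory, and observe that optimal deterministic policies can need arbitrarily much of it. Randour et al. (2017) prove exponential memory lower bounds with a growing number of reachability objectives. These results give no rate in $\epsilon$ for a fixed MOMDP.

**Sparse Representations.** Eisenbrand and Shmonin (2006) showed that a nonnegative integer combination of integer vectors can be rewritten with logarithmic support. This yields our compression theorem when all histories are equally likely. For unequal probabilities the corresponding statement about arbitrary vectors is false, so the structure of the MOMDP is essential. We use the pumping argument for derivation trees (Bar-Hillel et al., 1961), barycentric spanners (Awerbuch and Kleinberg, 2008), and the Shapley–Folkman lemma (Starr, 1969). Theorem 6.2 borrows from Bosznay (1989) the idea of encoding a linear and a quadratic constraint in one number.

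## 3. Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** A MOMDP $M=(S,A,P,\gamma,s_0,R)$ consists of finite state and action sets, transition probabilities $P(s'\mid s,a)$, a discount factor $\gamma\in(0,1)$, an initial state, and rewards $R:S\times A\to[0,1]^d$.

**Notation.** Let $\Pi$ be the set of deterministic history-dependent policies. Let $V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)$ be the value of $\pi$ from $s$, and let $\mathcal V_s=\{V^\pi(s):\pi\in\Pi\}$. Separating the first step from the rest shows that $v\in\mathcal V_s$ if and only if

$$v=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v_{s'}\quad\text{for some }a\in A\text{ and }v_{s'}\in\mathcal V_{s'}.\tag{1}$$

We write $\preceq$ for the componentwise order and $\|\cdot\|$ for the maximum norm. A policy is *Pareto-optimal* if its value is maximal in $\mathcal V_{s_0}$. A policy $\sigma$ *$\epsilon$-covers* $\pi$ if $V^\pi(s_0)\preceq V^\sigma(s_0)+\epsilon\mathbf 1$.

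**Definition 3.2 (Controller).** A controller with $m$ memory states keeps $\xi_t\in\{1,\dots,m\}$, starting from a fixed $\xi_0$. Its action $a_t$ is a function of $(\xi_t,s_t)$, and $\xi_{t+1}$ is a function of $(\xi_t,s_t,a_t,s_{t+1})$. In a *clocked* controller both functions may also depend on $t$.

The execution procedure of Joshi et al. (2026, Algorithm 2) passes an action and a preference from each step to the next. If it holds at most $N$ distinct preferences over all reachable histories, it is a controller with $|A|N$ memory states. Our lower bounds therefore apply to the number of preferences used by that procedure, and by any other with the same interface.

**Example 3.3.** Take one state, $\gamma=1/2$, and two actions with rewards $(1,0)$ and $(0,1)$. A policy spells out the binary expansion of its first objective, so $L+O(1)$ memory states suffice. With stochastic transitions there can be $2^{\Omega(L)}$ histories of length $L$, and each may have its own plan.

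> **Problem Statement: Memory of Approximate Coverage**
>
> Given $M$ and $\epsilon\in(0,1/2]$, let $m_M(\epsilon)$ be the least $m$ such that every Pareto-optimal policy is $\epsilon$-covered by some controller with $m$ memory states. Define $m^{\mathrm{clk}}_M(\epsilon)$ in the same way for clocked controllers. Determine how fast these quantities can grow as $\epsilon\to0$.

The controller may depend on the policy being covered. Both quantities are non-increasing in $\epsilon$.

## 4. Pumping and Compression of Achievable Values

When a history visits a state twice, the part of the policy between the two visits can be deleted or repeated. This moves the value along a line, in either direction.

**Definition 4.1 (Pump).** A *pump* of $v\in\mathcal V_s$ is a pair $(u,\lambda)\in\mathbb R^d\times(0,1)$ such that

$$v+(\lambda^n-1)u\in\mathcal V_s\qquad\text{for all integers }n\ge-1.$$

The next lemma says that pumps account for all variation among achievable values, apart from a finite set. Let $P_{\min}$ be the least positive transition probability, and put

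$$\lambda_0=(\gamma P_{\min})^{|S|},\qquad C_0=\frac1{(1-\gamma)\lambda_0}.$$

**Lemma 4.2 (Pumping).** *There is a finite set $Z\subset\mathbb R^d$, depending only on $M$, with the following property. Every $v\in\mathcal V_s$ has a point $z(v)\in Z$ and a finite non-empty set $U(v)$ of pumps, all with $\lambda\in[\lambda_0,\gamma]$, such that*

$$v-z(v)\in C_0\operatorname{conv}\{\pm u:(u,\lambda)\in U(v)\}.$$

*Proof Sketch.* Cut each history at its first repeated state. Folding the cut tree onto itself gives one of finitely many policies, with value $z(v)$. The error at each fold is a bounded multiple of a pump vector. See Appendix A. ∎

**Theorem 4.3 (Compression).** *For every MOMDP there is a constant $C$ with the following property. Let $s\in S$, $\delta\in(0,1/2]$ and $v_1,\dots,v_N\in\mathcal V_s$, and let $p_1,\dots,p_N>0$ have sum at most $1$. Then there are $v_1',\dots,v_N'\in\mathcal V_s$, taking at most $C\log_2(1/\delta)$ distinct values, such that*

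$$\Big\|\sum_ip_iv_i'-\sum_ip_iv_i\Big\|\le\delta .$$

*Proof Sketch.* Reserve $O(\log(1/\delta))$ indices with the largest weighted pumps, where size is measured by determinants. Round the remaining values to a short list. By Lemma 4.2, the error is bounded in every direction by a constant times the reserved pumps. Pumping the reserved values then cancels this error one scale at a time. See Appendix B. ∎

## 5. Obtaining Small Controllers

**Main Idea:** The memory holds a *promise*, an achievable value that the controller undertakes to deliver from the current state. Equation (1) passes promises on to the successor states. After every step, Theorem 4.3 shortens the list of promises at each state while almost preserving their expectation.

**Theorem 5.1 (Memory Upper Bounds).** *For every MOMDP $M$ there is a constant $C_M$ such that the following hold for all $\epsilon\in(0,1/2]$ and $\pi\in\Pi$.*

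1. ***With a Clock:*** *Some clocked controller $\sigma$ with at most $C_ML$ memory states has $\|V^\sigma(s_0)-V^\pi(s_0)\|\le\epsilon$.*
2. ***Without a Clock:*** *Some controller with at most $C_ML^2$ memory states has the same guarantee.*

*Proof.* Let $\delta=(1-\gamma)\epsilon/(2|S|)$. We define a random promise $v_t\in\mathcal V_{s_t}$ by induction, starting from $v_0=V^\pi(s_0)$.

For each possible value $(s,v)$ of $(s_t,v_t)$, fix a decomposition (1) and play its action. For each $s'$, consider the triples $(s,v,s')$ that occur as $(s_t,v_t,s_{t+1})$ with positive probability. Apply Theorem 4.3 to their vectors $v_{s'}$, weighted by these probabilities. Let $v_{t+1}$ be the replacement vector of the observed triple.

At each time and state there are at most $C\log_2(1/\delta)=O(L)$ promises. Storing the index of the current promise gives a clocked controller $\sigma$. Put

$$\Phi_t=\mathbb E\Big[\sum_{r<t}\gamma^rR(s_r,a_r)+\gamma^tv_t\Big].$$

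Then $\Phi_0=V^\pi(s_0)$, $\Phi_t\to V^\sigma(s_0)$, and $\|\Phi_{t+1}-\Phi_t\|\le\gamma^{t+1}|S|\delta$. The total error is at most $\epsilon/2$, which proves part 1.

For part 2, choose $n=O(L)$ with $\gamma^n/(1-\gamma)\le\epsilon/2$. Store the time together with the index during the first $n$ steps, and play a fixed action afterwards. ∎

**Discussion of Theorem 5.1.** If $\pi$ is Pareto-optimal, no policy strictly dominates $V^\sigma(s_0)+\epsilon\mathbf 1$. The controllers thus give both approximate coverage and approximate parsimony in the sense of Joshi et al. (2026).

Their memory can also be read as a preference. The sets $\mathcal V_s$ are compact, so after each compression we may replace every promise by a maximal vector above it. This only increases $\Phi_t$, which preserves coverage. A nonzero maximal vector is determined by its direction. Hence $O(L)$ preferences per state and time step suffice.

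## 6. Matching Lower Bounds

For $y\in[1/4,1]$, let $M_y$ have $\gamma=1/2$, states $s_0,s_1,s_2,\bot$, and actions *fire* and *pass*. Its reward vector is $(r,1-r)$, with $r$ and the transitions given below. All probability not listed goes to $\bot$, which is absorbing and has $r=0$.

| State | Action | $r$ | Successors (probability) |
|---|---|---|---|
| $s_0$ | fire | $1$ | $s_0\ (y/2)$, $s_1\ (1/2)$ |
| $s_0$ | pass | $0$ | none |
| $s_1$ | fire | $1$ | $s_2\ (1/2)$ |
| $s_1$ | pass | $0$ | $s_1\ (1/2)$ |
| $s_2$ | fire | $1/2$ | none |
| $s_2$ | pass | $0$ | $s_2\ (1/2)$ |

The variant $M_y'$ differs in two ways. Passing at $s_0$ returns to $s_0$ with probability $y/2$. The reward vector is $(r,0,1-r)$ at $s_0$ and $(0,r,1-r)$ elsewhere. In both families the objectives have a constant sum, so every policy is Pareto-optimal.

**Theorem 6.1 (Memory Lower Bounds).** *The following hold as $\epsilon\to0$.*

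1. ***With a Clock:*** $m^{\mathrm{clk}}_{M_1}(\epsilon)=\Omega(L)$.
2. ***Without a Clock:*** $m_{M_{1/3}}(\epsilon)=\Omega(L^2/\log L)$.
3. ***Optimality of the Square:*** *For every positive function $f(L)=o(L^2)$ there is $y\in(1/4,1)$ with $\limsup_{\epsilon\to0}m_{M_y'}(\epsilon)/f(L)=\infty$.*

*Proof Sketch.* Each firing at $s_0$ opens a branch that waits, fires at $s_1$, waits again, and fires at $s_2$. We choose targets that force many branches to wait at the same time, which gives part 1.

Without a clock, a branch must count down its first wait while remembering the length of its second. The memory needed is then the length of the first waits multiplied by the number of distinct second waits. Part 2 forces many distinct second waits by counting. Part 3 takes a power of $y$ extremely close to a power of $4$, so that the rearrangement inequality determines every firing time. See Appendix C. ∎

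**Theorem 6.2 (Dependence on the MOMDP).** *For every $n\ge1$ there is a rational MOMDP with $3n+3$ states, two actions, two objectives and $\gamma=1/2$ such that $m^{\mathrm{clk}}_M(2^{-9n-6})\ge2^n$.*

*Proof Sketch.* The environment draws an $n$-bit number $i$, and the agent then spells out a number $j(i)$. A single expected reward controls both $\sum_i(i-j(i))$ and $\sum_i(i-j(i))^2$, which forces the agent to repeat $i$. See Appendix D. ∎

**Discussion of Theorems 6.1 and 6.2.** Parts 1 and 3 of Theorem 6.1 show that neither $L$ nor $L^2$ in Theorem 5.1 can be replaced by a function of smaller order. Theorem 6.2 shows that $C_M$ can be exponential in $|S|$, and that no polylogarithmic bound holds uniformly over MOMDPs.

## 7. Conclusion

The continuum of preferences used to execute a deterministic Pareto-optimal policy can be replaced by $O(\log^2(1/\epsilon))$ memory states, or by $O(\log(1/\epsilon))$ and a clock. Neither guarantee can be improved for all MOMDPs.

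Two questions remain. Part 3 of Theorem 6.1 uses an irrational probability, and for rational MOMDPs without a clock our bounds differ by a factor $\log\log(1/\epsilon)$. Also, our results concern the size of controllers, and we do not claim an efficient algorithm for finding them.

## A. Pumping

In Appendices A and B we scale the rewards by $1-\gamma$, so that $\mathcal V_s\subseteq[0,1]^d$. This affects only the constant in Theorem 4.3.

*Proof of Lemma 4.2.* Fix a policy with value $v$ from $s$, and consider its tree of positive-probability histories. For a history $h$ with $t$ transitions, let $\omega(h)=\gamma^t\Pr(h)$, and let $V(h)$ be its continuation value.

Cut every path at the first history $h'$ whose last state has occurred before. Call the ancestor $h$ with the same last state the *partner* of $h'$. The cut tree has depth at most $|S|$.

**1. Each leaf gives a pump.** Let $s'$ be the last state of a leaf $h'$, let $h$ be its partner, and put $\lambda=\omega(h')/\omega(h)\in[\lambda_0,\gamma]$. If the continuation at $h'$ is replaced by one of value $x\in\mathcal V_{s'}$, the value at $h$ becomes

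$$G(x)=V(h)+\lambda\,(x-V(h')).$$

So $G$ maps $\mathcal V_{s'}$ into itself. Let $x^*$ be its fixed point. For $n\ge-1$, the set $\mathcal V_{s'}$ contains

$$G^{n+1}(V(h'))=x^*+\lambda^n(V(h)-x^*).$$

Using this as the continuation at $h$ changes the value at the root by $(\lambda^n-1)u$, where $u=\omega(h)(V(h)-x^*)$. Thus $(u,\lambda)$ is a pump. The case $n=-1$ also gives

$$\omega(h')\,(V(h')-V(h))=(1-\lambda)u.\tag{2}$$

Let $U(v)$ consist of these pumps. For later use, (2) implies $\|u\|\le1/(1-\gamma)$.

**2. Folding the tree.** Consider the policy that follows the cut tree and returns from each leaf to its partner. Let $W(h)$ be its value at $h$, so that $W(h')=W(h)$ for a leaf and its partner. Let $z(v)$ be its value at the root. There are finitely many action-labeled cut trees, so $z(v)$ lies in a finite set $Z$.

Fix $\theta\in\mathbb R^d$. Let $\alpha=\max_{(u,\lambda)\in U(v)}|\langle\theta,u\rangle|$, and let $\beta$ be the maximum of $|\langle\theta,V(h)-W(h)\rangle|$ over inner nodes. At a leaf the same quantity is at most $\beta+\alpha/\lambda_0$, by (2) and $\omega(h')\ge\lambda_0$.

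At inner nodes $V$ and $W$ satisfy the same one-step recursion. Hence $\beta\le\gamma(\beta+\alpha/\lambda_0)$, and so $|\langle\theta,v-z(v)\rangle|\le C_0\alpha$. This holds for every $\theta$, so the separating hyperplane theorem completes the proof. ∎

## B. Compression

Let $X_1,\dots,X_n\subset\mathbb R^d$ be finite and non-empty. The Shapley–Folkman lemma (Starr, 1969) states that every point of $\sum_i\operatorname{conv}X_i$ can be written as $\sum_ix_i$, with $x_i\in\operatorname{conv}X_i$ for all $i$ and $x_i\in X_i$ for all but at most $d$ indices. Replacing each exceptional $x_i$ by any point of $X_i$ gives the following.

**Lemma B.1 (Rounding).** *Let $E$ be convex and symmetric about $0$, with $X_i-X_i\subseteq E$ for all $i$. For every $x\in\sum_i\operatorname{conv}X_i$ there are $x_i\in X_i$ with $\sum_ix_i-x\in dE$.*

*Proof of Theorem 4.3.* It suffices to obtain error $O(\delta\log(1/\delta))$ with $O(\log(1/\delta))$ distinct values, where the constants depend only on $M$. The theorem then follows on replacing $\delta$ by $c\delta^2$ for a small constant $c$.

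Call the indices *items*, and call $p_i(v_i'-v_i)$ the *move* of item $i$. Each $(u,\lambda)\in U(v_i)$ gives the item a *generator* $g=p_iu$ with ratio $\lambda$. Through this generator the item can make any one of the moves $(\lambda^n-1)g$, $n\ge-1$. We want the sum of all moves to be small.

For each coordinate vector $\mathbf e_j$, add infinitely many *dummy* items with the single generator $\delta\mathbf e_j$ and ratio $\gamma$. Their moves will be discarded at the end. Set

$$C_1=d(4C_0+d),\qquad J=\lceil4dC_0C_1\rceil,\qquad J'=\Big\lceil\frac{dJ}{1-\gamma}\Big\rceil,$$

$$D=d!\,(1-\gamma)^{-d},\qquad T=\lceil\log_2(D^2\delta^{-2d-1})\rceil.$$

**1. Reserving items.** A *round* selects $d$ distinct remaining items, and one generator of each, so as to maximize $|\det(g_1,\dots,g_d)|$. It then removes these items. The dummies ensure that the determinant is nonzero. Cramer's rule and maximality give:

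> (P) Every generator of an item remaining after the round equals $\sum_jc_jg_j$ with all $|c_j|\le1$.

Perform stages $t=0,\dots,T-1$. Each stage consists of $J'$ rounds whose items are called *counterweights*, followed by $J$ rounds whose items are called *digits*. A removed item will use only its selected generator. The non-dummy items that are never removed form the *bulk*.

Let $E_t$ be the convex hull of the vectors $\pm g$, over all generators of the items that remain after $t$ stages. Then $E_0\supseteq\dots\supseteq E_T$. Put

$$\Delta_t=\max_{x_1,\dots,x_d\in E_t}|\det(x_1,\dots,x_d)|\in[\delta^d,D],\qquad\kappa_t=\Delta_t/\Delta_{t+1}\ge1.$$

Expand a point of $E_t$ in a basis attaining $\Delta_{t+1}$. By Cramer's rule its coefficients are at most $\kappa_t$ in absolute value. Therefore

$$E_t\subseteq d\kappa_tE_{t+1}.\tag{3}$$

**2. Choosing scales.** Let $\tau\in\{0,\dots,T\}$ minimize $2^t\Delta_t^2$, and define

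$$\phi_t=\frac{2^\tau\Delta_\tau^2}{2^t\Delta_t^2},\qquad\psi_t=\frac{\phi_t\kappa_t}2 .$$

Then $\phi_\tau=1$, and the choices of $\tau$ and $T$ give

$$\psi_t\le\psi_t\kappa_t=\phi_{t+1}\le1,\qquad\phi_T\le\frac{D^2}{2^T\delta^{2d}}\le\delta.\tag{4}$$

Items removed before stage $\tau$ keep their values. From now on we consider only stages $t\ge\tau$.

Take a digit of stage $t$, with generator $g$ and ratio $\lambda$. Let $n\ge0$ be least with $\lambda^n\le\psi_t$, so that $\lambda^n\ge\lambda_0\psi_t$. Its moves with exponents $n$ and $n+1$ have the form $-cg\pm\rho g$, where

$$0\le c\le1,\qquad\frac{\psi_t}{2C_0}\le\rho=\frac{\lambda^n(1-\lambda)}2\le\frac{\psi_t}2.\tag{5}$$

The digit will make one of these two moves. Let $\mu$ be the sum of the vectors $cg$ over all digits.

**3. Offsetting the digits.** Give each counterweight the set of moves $X_i=\{(\lambda-1)g,\ (\lambda^{-1}-1)g\}$. Its convex hull contains the segment between $\pm(1-\gamma)g$.

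A stage contributes $dJ$ vectors to $\mu$, and (P) applies to each of them in each of the stage's $J'$ counterweight rounds. Average over these rounds. The contribution of the stage becomes a combination of its counterweight generators, with coefficients at most $dJ/J'\le1-\gamma$ in absolute value. Hence $\mu\in\sum\operatorname{conv}X_i$, where the sum is over all counterweights. Also $X_i-X_i\subseteq C_0E_\tau$.

**4. Rounding the bulk.** Put all bulk items with $p_i\le\delta$ in one class. Partition the others according to the pair $(z(v_i),\lfloor\log_2p_i\rfloor)$. There are $O(\log(1/\delta))$ classes.

By Carathéodory's theorem, the $p$-weighted mean of the values in a class lies in the convex hull of a set $Y$ of at most $d+1$ of those values. Give each item of the class the moves $X_i=\{p_i(v-v_i):v\in Y\}$. Then $0\in\sum\operatorname{conv}X_i$, where the sum is over the class.

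In the first class, $X_i-X_i\subseteq[-\delta,\delta]^d\subseteq dE_T$. For items $i,j$ of any other class, with common point $z$, Lemma 4.2 gives

$$p_i(v_j-z)=\frac{p_i}{p_j}\,p_j(v_j-z)\in2C_0E_T,$$

so $X_i-X_i\subseteq4C_0E_T$.

Apply Lemma B.1 once, to the bulk and the counterweights together. It yields moves whose sum is $\mu+e_\tau$, with $e_\tau\in C_1E_\tau$. The terms $-cg$ of the digits cancel $\mu$. It remains to cancel $e_\tau$ by choosing their signs.

**5. Correcting the error.** Suppose that the error before stage $t$ satisfies $e_t\in C_1\phi_tE_t$, as it does for $t=\tau$. By (3), $e_t\in2dC_1\psi_tE_{t+1}$.

Apply (P) in each of the $J$ digit rounds of the stage, and average. This writes $-e_t$ as a combination of the stage's digit generators, with coefficients at most

$$2dC_1\psi_t/J\le\psi_t/(2C_0)$$

in absolute value. By (5), $-e_t$ lies in the sum of the sets $\operatorname{conv}\{\pm\rho g\}$, and $2\rho g\in\psi_tE_t$ for each digit. Lemma B.1, (3) and (4) give signs such that

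$$e_{t+1}:=e_t+\sum\pm\rho g\ \in\ d\psi_tE_t\subseteq d^2\phi_{t+1}E_{t+1}\subseteq C_1\phi_{t+1}E_{t+1}.$$

By induction, the sum of all moves is $e_T\in C_1\delta E_T$, which has norm $O(\delta)$.

**6. Conclusion.** We removed $dT(J+J')=O(\log(1/\delta))$ items. Each dummy move has norm at most $\delta/\gamma$, so discarding the dummies leaves error $O(\delta\log(1/\delta))$. Each remaining removed item contributes one value, and each bulk class contributes at most $d+1$. All these values lie in $\mathcal V_s$. ∎

## C. Lower Bounds with Four States

A firing at $s_0$ at time $i$ opens *branch $i$*, which enters $s_1$ at time $i+1$. Under a deterministic policy, the branch has at most one history at each time $t$ that has avoided $\bot$. Its discounted probability is $y^i4^{-t}$.

Let $a_i$ and $b_i$ be the times at which branch $i$ fires at $s_1$ and at $s_2$, with $\infty$ meaning never. In $M_y$ a policy opens the branches $i<K$ for some $K\le\infty$. Its value is $(F,2-F)$, where

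$$F=\sum_{i<K}y^i\big(4^{-i}+4^{-a_i}+\tfrac124^{-b_i}\big).\tag{6}$$

We call $(K,a,b)$ its *plan*. Every choice of times with $i<a_i<b_i$ is realizable. Stars mark the target policy. In $M_y$, a policy $\epsilon$-covers the target exactly when $|F-F^*|\le\epsilon$.

**Lemma C.1 (Countdowns).** *Suppose that a controller without a clock, in $M_y$ or $M_y'$, has $j$ branches with $a_i-i\ge\ell$, finite $b_i$, and pairwise distinct $b_i-a_i$. Then it has at least $\ell j$ memory states.*

*Proof.* Branch $i$ is at $s_1$ at the times $i<t\le a_i$. Its memory state at such a time determines the pair $(a_i-t,\ b_i-a_i)$. At least $\ell j$ distinct pairs occur. ∎

**Lemma C.2 (No Extra Branches).** *In $M_y$, let $K^*=k\ge1$ and $a_i^*\ge3k$ for all $i$. If $|F-F^*|<\frac1216^{-k}$, then $K\le k$.*

*Proof.* If $K>k$, then (6) gives $F-F^*\ge(y/4)^k-2k\,4^{-3k}\ge\frac1216^{-k}$. ∎

**Lemma C.3 (Binary Rigidity).** *Let $x$ be a sum of $n\ge1$ distinct powers of two, each at least $2^{-N}$. If $x'$ is a sum of at most $n$ powers of two and $|x'-x|<2^{-N-1}$, then the two sums have the same terms.*

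*Proof.* Let $\nu$ count the ones in a terminating binary expansion. It is subadditive, so $\nu(x')\le n$. Equality requires that $x'$ have $n$ distinct terms.

If $x'>x$, then $\nu(x')\ge n+1$. If $x'<x$, write $x'=(x-2^{-N})+r$ with $2^{-N-1}<r<2^{-N}$. The two summands occupy disjoint binary positions, so $\nu(x')\ge(n-1)+2$. Both cases are impossible. Hence $x'=x$, and its terms are the binary digits of $x$. ∎

### C.1. Proof of Theorem 6.1, Part 1

Take $y=1$ and $\epsilon=2^{-12k}$. Let the target have $K^*=k$, $a_i^*=3k+i$ and $b_i^*=4k+i$. Then $F^*$ is a sum of $3k$ distinct powers of two, each at least $2^{-10k}$.

An $\epsilon$-covering policy has $K\le k$ by Lemma C.2. By Lemma C.3, its sum (6) has the same terms as $F^*$, so $K=k$. The terms from $s_2$ are exactly those with odd exponent. It follows that $\{a_i\}=\{3k,\dots,4k-1\}$.

At time $k$, all $k$ branches are at $s_1$, and they fire at different times. A clocked controller therefore needs $k=L/12$ memory states. Monotonicity extends the bound to all small $\epsilon$. ∎

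### C.2. Proof of Theorem 6.1, Part 2

Take $y=1/3$ and an integer $B\ge10^6$. Put

$$k=2^B,\qquad n=kB,\qquad N=7n,\qquad\epsilon=4^{-N},\qquad\ell=\lfloor10^{-6}n\rfloor.$$

**1. Many targets.** For $0\le j<2k$, let *slot $j$* consist of the $B$ consecutive times starting at $3k+2Bj$. All these times are below $5n$. Consider the plans with $K^*=k$ that place one $a_i^*$ in each of the first $k$ slots and one $b_i^*$ in each of the last $k$. Their number is

$$(k!\,B^k)^2\ge(n/e)^{2k}.\tag{7}$$

These plans have distinct values. To see this, write $x=F^*-\sum_{i<k}12^{-i}$ as a sum of terms $3^{-i}2^{-t}$, where $t$ is $2a_i^*$ or $2b_i^*+1$. The exponents $t$ differ pairwise by at least $B+2$. So the $2$-adic valuation of $x$ determines the largest $t$, and for that term

$$2^tx\equiv3^{-i}\pmod{2^{B+2}}$$

in the ring of rationals with odd denominator. The order of $3$ modulo $2^{B+2}$ is $2^B=k$, so $i$ is determined as well. Subtracting the term and repeating recovers the plan.

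All target values are integer multiples of $3^{-k}4^{-5n}$. Hence any two differ by at least $4^{-6n}>8\epsilon$.

**2. Truncation.** For each target choose an $\epsilon$-covering controller with $m_{M_{1/3}}(\epsilon)$ memory states. By Lemma C.2 its plan has $K\le k$. Replace each firing time that is at least $N$ by $\infty$. This changes (6) by less than $3\epsilon$, so distinct targets give distinct truncated plans.

**3. Counting.** Scan the branches of a truncated plan in order. Call branch $i$ *fresh* if $b_i$ is finite, $a_i-i\ge\ell$, and $b_i-a_i$ differs from that of every earlier fresh branch.

A fresh branch has at most $N^2$ possible pairs $(a_i,b_i)$. Given the earlier branches, any other branch has at most $(\ell+k)N$ possible pairs:

- at most $N$ with $b_i=\infty$;
- at most $(\ell-1)N$ with $a_i-i<\ell$;
- at most $kN$ with a repeated difference.

There are $k+1$ choices of $K$ and at most $2^k$ choices of the set of fresh branches. Since $\ell+k\le2\cdot10^{-6}n$, the number of truncated plans with at most $k/2$ fresh branches is at most

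$$(k+1)\,2^kN^{2k}\Big(\frac{\ell+k}N\Big)^{k/2}\le\Big(196\,n^2\sqrt{\tfrac27\cdot10^{-6}}\Big)^k<(n/e)^{2k}.$$

By (7), one of the chosen controllers has more than $k/2$ fresh branches. Lemma C.1 gives

$$m_{M_{1/3}}(\epsilon)\ge\ell k/2=\Omega(n^2/B).$$

Here $L=14n$ and $B\le\log_2n$. Increasing $B$ by one multiplies $n$ by at most $3$, so monotonicity extends the bound to all small $\epsilon$. ∎

### C.3. Proof of Theorem 6.1, Part 3

In $M_y'$ a policy may open any set $I$ of branches. Its value is $(F_1,F_2,2-F_1-F_2)$, where

$$F_1=\sum_{i\in I}(y/4)^i,\qquad F_2=\sum_{i\in I}y^i\big(4^{-a_i}+\tfrac124^{-b_i}\big).$$

An $\epsilon$-covering policy matches each of $F_1^*$ and $F_2^*$ within $2\epsilon$.

**1. The parameter.** Let $q_1=2$. Given $q_l$, choose an integer $k_l\ge1$ so large that $n_l=q_lk_l$ satisfies $f(60n_l)\le n_l^2/q_l^2$. This is possible because $f(L)=o(L^2)$. Put $N_l=12n_l$ and $q_{l+1}=2^{3N_l}q_l$. Define

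$$\alpha=\sum_{l\ge1}1/q_l\in(0,1),\qquad y=4^{-\alpha}.$$

Fix $l$, drop it from the notation, and let $\epsilon=2^{-5N}$. Then $L=60n$.

We have $q\alpha=c+x$, where $c$ is an integer with $1\le c\le q$ and $2^{-3N}\le x\le2^{1-3N}$. Since $x\le1-4^{-x}\le2x$ on $[0,1/2]$,

$$y^q=4^{-c}(1-\eta),\qquad2^{-3N}\le\eta\le2^{2-3N}.$$

**2. The target.** Let $I^*=\{qj:0\le j<k\}$, with $a^*_{qj}=2n+j$ and $b^*_{qj}=3n+2j$. Consider any $\epsilon$-covering controller.

If $I$ and $I^*$ first differed at some $i<n$, we would have $|F_1-F_1^*|\ge\frac23(y/4)^i\ge\frac2316^{-n}>2\epsilon$. Hence $I\supseteq I^*$. The additional branches contribute at most $2\epsilon$ to $F_1$, and therefore at most $2\epsilon$ to $F_2$.

Put $X_j=4^{-cj}\big(4^{-a_{qj}}+\tfrac124^{-b_{qj}}\big)$ and $D_j=X_j-X_j^*$. Then $|D_j|\le1$ and

$$\Big|\sum_{j<k}(1-\eta)^jD_j\Big|\le4\epsilon.\tag{8}$$

**3. The same terms occur.** From (8), $|\sum_jD_j|\le4\epsilon+k^2\eta<2^{-N-1}$. The sum $\sum_jX_j^*$ consists of $2k$ distinct powers of two, each at least $2^{-N}$. By Lemma C.3, $\sum_jX_j$ has the same terms. By the parity of the exponents, the controller's terms from $s_1$ are a permutation of the target's terms from $s_1$, and likewise for $s_2$.

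**4. They occur on the same branches.** Using $|(1-\eta)^j-1+j\eta|\le j^2\eta^2$ and $\sum_jD_j=0$ in (8), we obtain

$$\Big|\sum_jjD_j\Big|\le4\epsilon/\eta+k^3\eta<2^{-N}.$$

This sum is an integer multiple of $2^{-N}$, so it is zero.

Both of the target's sequences of terms are strictly decreasing in $j$. By the strict rearrangement inequality, any non-identity permutation of either sequence increases $\sum_jjX_j$. Both permutations are therefore the identity.

The controller thus has the target's firing times on $I^*$. These satisfy $a_{qj}-qj\ge n$ and $b_{qj}-a_{qj}=n+j$. Lemma C.1 gives

$$m_{M_y'}(\epsilon)\ge nk=n^2/q\ge q\,f(L).$$

As $l\to\infty$, we have $\epsilon\to0$ and $q\to\infty$. ∎

## D. Dependence on the MOMDP

*Proof of Theorem 6.2.* Let $k=2^n$ and $\eta=1/(2k^3)$. From the initial state, the environment reveals independent bits numbered $l=0,\dots,n-1$, one per step, using two states for each. Bit $l$ equals $1$ with probability $e^{\eta2^l}/(1+e^{\eta2^l})$. The number $i$ formed by these bits has probability $e^{\eta i}/W$, where $W=\sum_{i<k}e^{\eta i}\le2k$.

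All histories then enter a state $c_0$ at time $n+1$. At $c_l$, for $l<n$, action $0$ leads to $c_{l+1}$. Action $1$ leads there with probability $e^{-\eta2^l}$, and to a sink otherwise. State $c_n$ leads to the sink. The reward is $(1,0)$ at $c_n$ and $(0,1)$ elsewhere. There are $3n+3$ states, and every policy is Pareto-optimal.

After observing $i$, a deterministic policy plays the binary digits of some number $j(i)$. With $x_i=i-j(i)$, its value is $(F,2-F)$, where

$$F=2^{-2n-1}W^{-1}\sum_{i<k}e^{\eta x_i}.$$

Take $j(i)=i$ as the target. Since $t^2/3\le e^t-1-t\le t^2$ for $|t|\le1$,

$$\sum_i(e^{\eta x_i}-1)=\eta\sum_ix_i+Q,\qquad\frac{\eta^2}3\sum_ix_i^2\le Q\le\eta^2k^3=\frac\eta2 .$$

If the integer $\sum_ix_i$ is nonzero, the left side has absolute value at least $\eta/2$. If it is zero and some $x_i\ne0$, the left side is at least $\eta^2/3$. Hence every map $j$ other than the identity has

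$$|F-F^*|\ge2^{-2n-1}\cdot\frac1{2k}\cdot\frac{\eta^2}3=\frac{2^{-9n}}{48}>2^{-9n-6}.$$

These finitely many strict inequalities persist when the probabilities are replaced by sufficiently close rationals.

A covering controller must therefore have $j(i)=i$ for all $i$. Its memory state on reaching $c_0$ determines $j(i)$, so it has at least $2^n$ memory states, even with a clock. ∎
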